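\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Weighted Envy-Free House Allocation by Lowering Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In weighted house allocation, each of $n$ agents has a positive weight and non-negative utilities for $m\ge n$ houses, and must receive one house of her own.
Dai, Chen, Wu, Xu and Zhang showed that one can find a weighted envy-free allocation, or report that there is none, in polynomial time.
We give a simpler proof of this theorem, through an algorithm with a single update rule.
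Every agent keeps a target value, the targets define a bipartite graph, and an agent left out of a maximum matching lowers her target.
The rule is justified by one pigeonhole argument, which covers ties and zero utilities.
We retain the original $O(n^3m^2)$ time bound and the Pareto optimality of the output among weighted envy-free allocations.
\end{abstract}

\section{Introduction}

House allocation asks how to give one indivisible item to each member of a group whose preferences may differ~\cite{HZ79}.
A basic fairness requirement is envy-freeness: nobody should prefer another agent's house to her own.
The requirement cannot always be met. Testing whether it can is not immediate when houses outnumber agents, since it may be necessary to leave the most popular houses empty.
Gan et al.~\cite{GSV19} gave a polynomial-time test.
They connect agents to their favourite remaining houses and repeatedly discard the neighbours of a \emph{minimal Hall violator}, an inclusion-minimal set of agents that has fewer neighbours than members.

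Dai et al.~\cite{DCWXZ24} extended this result to agents with different entitlements, where the value of a house is divided by the weight of its occupant.
Their algorithm maintains a set of up to $nm$ ``virtual houses'', one per agent--house pair, and prunes it by two rules in nested loops.
The first rule deletes the favourite virtual houses of an agent when none of them is her own.
The second deletes the edges at a minimal Hall violator, found by the subroutine of Gan et al.
Each rule needs its own correctness argument, and the second also relies on a lemma that agents competing for a house have equal weights.

In this note we show that it is enough to maintain one number per agent and to compute maximum matchings.

\subsection{Our Results}

We reprove the main theorem of Dai et al.\ (Result~1 and Theorem~3.5 of~\cite{DCWXZ24}) and its efficiency guarantee (Corollary~3.6 there), using a different algorithm.

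\smallskip
\noindent
\textbf{Result.}
For arbitrary positive weights and non-negative utilities, we can find a weighted envy-free house allocation, or report that there is none, in $O(n^3m^2)$ time.
Every agent weakly prefers the allocation found to every other weighted envy-free allocation.
\smallskip

The algorithm has one loop and one update rule, and it never searches for a Hall violator.
Its analysis has one substantial step, Lemma~\ref{lem:key}: an agent missed by a maximum matching is asking for more than she gets in any weighted envy-free allocation.
We use no result of~\cite{DCWXZ24} or~\cite{GSV19}; the only outside tool is the textbook augmenting-path method for bipartite matching.

Doing without the equal-weight lemma~\cite[Lemma~3.3]{DCWXZ24} has a further benefit.
That lemma tacitly assumes that the heavier agent values the contested house positively.
(If all utilities are zero, every house is everyone's favourite, whatever the weights.)
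Our argument makes no such assumption.

\subsection{Other Related Works}

The plan of starting from the best houses and retreating when no matching covers all agents comes from~\cite{GSV19}. The idea of forbidding agent--house pairs, rather than whole houses, comes from~\cite{DCWXZ24}.
Our invariant, that the process never moves past a solution, is of the kind familiar from deferred acceptance~\cite{GS62} and the ascending auction of Demange et al.~\cite{DGS86}.

The proof of Lemma~\ref{lem:key} looks at the agents reachable from an unmatched agent by alternating paths.
This is a classical device, which Aigner-Horev and Segal-Halevi~\cite{AS22} applied to envy-free matchings.
Gan et al.~\cite[Lemma~2.1]{GSV19} compute the same set and prove that it is a minimal Hall violator; we need neither the computation nor the minimality.
The first case of our proof extends an inequality used for equal weights in~\cite[Lemma~3.4]{DCWXZ24}.

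Minimal Hall violators also drive the house allocation algorithms of Aziz et al.~\cite{AILRSS23} for uncertain preferences and of Hosseini et al.~\cite{HKR24} for partial allocations.
Liu and Xiao~\cite{LX25} showed that the problem becomes NP-hard if each comparison between two agents may be satisfied in either the weighted or the unweighted sense.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:main} contains the algorithm and the entire proof, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

An instance consists of a set $N$ of $n$ agents, a set $H$ of $m\ge n$ houses, weights $w_i>0$, and utilities $v_i(h)\ge 0$ for $i\in N$ and $h\in H$.
An \emph{allocation} $\mathbf{A}=(A_i)_{i\in N}$ gives each agent $i$ a house $A_i$, with no house used twice.

\begin{definition}[WEF Allocation]
We call an allocation $\mathbf{A}$ weighted envy-free (WEF) when
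\[
\frac{v_i(A_i)}{w_i}\ge \frac{v_i(A_j)}{w_j}\qquad\text{for all } i,j\in N.
\]
\end{definition}

Given a matching $M$ in a bipartite graph on $N\cup H$, a path is \emph{alternating} if its edges lie alternately outside and inside $M$.
It is \emph{augmenting} if it also joins an unmatched agent to an unmatched house.
Exchanging the edges along such a path enlarges $M$, so a maximum matching has no augmenting path.
A maximum matching can be found by $O(n)$ searches for an augmenting path, each taking $O(nm)$ time.

Running times count arithmetic operations and comparisons at unit cost.
The only values we compute are ratios $v_i(h)/w_j$, so for rational inputs the bit complexity is polynomial too.

\section{Computation of Weighted Envy-Free Allocations}
\label{sec:main}

\paragraph{General Idea.}
If we knew the value $v_i(A_i)/w_i$ that each agent obtains in some WEF allocation, we could check each agent--house pair for envy separately, and only a matching problem would remain.
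We therefore keep an optimistic guess $t_i$ of this value, called the \emph{target} of agent $i$.
If the matching problem has no solution, some guess is too high.
We will show that the guess of \emph{any} agent missed by a maximum matching is too high.

\begin{definition}[Target Graph]
For targets $\mathbf{t}=(t_i)_{i\in N}$, the bipartite graph $G(\mathbf{t})$ on $N\cup H$ contains the edge $(j,h)$ if and only if
\[
\text{\upshape(a)}\quad \frac{v_j(h)}{w_j}\ge t_j
\qquad\text{and}\qquad
\text{\upshape(b)}\quad \frac{v_i(h)}{w_j}\le t_i\ \text{ for all } i\in N.
\]
\end{definition}

In words, giving $h$ to $j$ meets the target of $j$ and exceeds nobody's target.

\paragraph{The Algorithm.}
The possible targets of agent $i$ form the set $T_i=\{v_i(h)/w_i : h\in H\}$.
Algorithm~\ref{alg} moves down these sets one step at a time. All its choices are arbitrary.

\begin{algorithm}[ht]
\caption{Lowering Targets}
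\label{alg}
\KwIn{Agents $N$, houses $H$, weights $w_i>0$ and utilities $v_i(h)\ge 0$}
\KwOut{A WEF allocation, or ``None''}
$t_i\gets \max T_i$ for every $i\in N$\;
\While{true}{
  Compute a maximum matching $M$ of $G(\mathbf{t})$\;
  \lIf{$M$ matches every agent}{\Return the allocation given by $M$}
  Pick an agent $r$ unmatched by $M$\;
  \lIf{$t_r=\min T_r$}{\Return ``None''}
  Lower $t_r$ to the next smaller element of $T_r$\;
}
\end{algorithm}

The following lemma justifies the update.

\begin{lemma}\label{lem:key}
Let $\mathbf{A}$ be a WEF allocation, write $u_i=v_i(A_i)/w_i$, and suppose that $u_i\le t_i$ for all $i\in N$.
If a maximum matching $M$ of $G(\mathbf{t})$ leaves agent $r$ unmatched, then $u_r<t_r$.
\end{lemma}

\begin{proof}
Whenever $w_k\ge w_j$, the pair $(k,A_j)$ satisfies (b), because
\begin{equation}\label{eq:heavier}
\frac{v_i(A_j)}{w_k}\le \frac{v_i(A_j)}{w_j}\le u_i\le t_i\qquad\text{for all } i\in N.
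\end{equation}

Suppose that $u_r=t_r$, so that $(r,A_r)$ is an edge.
Let $R$ consist of $r$ and the agents reachable from $r$ by alternating paths.
As there is no augmenting path, every house with a neighbour in $R$ is matched by $M$, and its partner again lies in $R$.
Let
\[
Y=\{\,j\in N : A_j \text{ has a neighbour } k\in R \text{ with } w_k\ge w_j\,\}.
\]
Then $r\in Y$.
Take any $j\in Y$ with such a neighbour $k$, and let $l\in R$ be the partner of $A_j$ in $M$.
We claim that $l\in Y$.
\begin{itemize}
\item If $w_l\ge w_j$, then (a) and \eqref{eq:heavier} give $t_l\le v_l(A_j)/w_l\le u_l$.
So $(l,A_l)$ is an edge, and $l\in Y$.
\item If $w_l<w_j$, then (a) for $(k,A_j)$ and (b) for $(l,A_j)$ give $w_kt_k\le v_k(A_j)\le w_lt_k$.
Since $w_l<w_k$, this forces $t_k=0$.
So $(k,A_l)$ satisfies (a) trivially and (b) by \eqref{eq:heavier}, and $l\in Y$.
\end{itemize}
Thus $M$ matches the $|Y|$ distinct houses $A_j$, $j\in Y$, to agents of $Y\setminus\{r\}$, which is impossible.
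\end{proof}

The theorem now follows by induction on the rounds.

\begin{theorem}\label{thm:main}
For every instance with positive weights and non-negative utilities, Algorithm~\ref{alg} returns a WEF allocation if one exists, and returns ``None'' otherwise. It runs in $O(n^3m^2)$ time.
\end{theorem}

\begin{proof}
A returned allocation $\mathbf{B}$ is WEF, since (a) and (b) give $v_i(B_i)/w_i\ge t_i\ge v_i(B_j)/w_j$ for all $i,j\in N$.

Conversely, let $\mathbf{A}$ be any WEF allocation, and let $u_i=v_i(A_i)/w_i\in T_i$.
Initially,
\begin{equation}\label{eq:invariant}
u_i\le t_i\qquad\text{for all } i\in N.
\end{equation}
If \eqref{eq:invariant} holds when an agent $r$ is picked, then $u_r<t_r$ by Lemma~\ref{lem:key}.
Hence $t_r\ne\min T_r$, and the next smaller element of $T_r$ is still at least $u_r$.
So \eqref{eq:invariant} holds throughout, and the algorithm never returns ``None''.

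Each target is lowered at most $m-1$ times, so the algorithm stops within $nm$ rounds.
In each round, $O(n^2m)$ time suffices to build $G(\mathbf{t})$ from its definition, find a maximum matching, and update the target.
\end{proof}

The same invariant gives the efficiency guarantee.

\begin{corollary}
If Algorithm~\ref{alg} returns an allocation $\mathbf{B}$, then $v_i(B_i)\ge v_i(A_i)$ for every WEF allocation $\mathbf{A}$ and every agent $i$.
In particular, no WEF allocation Pareto dominates $\mathbf{B}$.
\end{corollary}

\begin{proof}
At termination, (a) and \eqref{eq:invariant} give $v_i(B_i)/w_i\ge t_i\ge v_i(A_i)/w_i$.
\end{proof}

\paragraph{Remark.}
Reusing work between rounds reduces the time to $O(n^2m^2)$.
Record which pairs violate (b).
After $t_r$ is lowered, only the inequalities involving $t_r$ need testing, so the graph is updated in $O(nm)$ time.
Then keep the surviving edges of $M$ and augment.
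As targets only decrease, an edge can disappear only by violating (b), and then it never returns.
Hence $M$ loses at most $nm$ edges overall and is augmented at most $nm+n$ times.
Counting one unsuccessful search per round, there are $O(nm)$ searches, each taking $O(nm)$ time.

\section{Conclusion and Open Problems}
\label{sec:conclusion}

To find a weighted envy-free house allocation, it suffices to let agents missed by a maximum matching lower their targets one step at a time.
Since the input has only $O(nm)$ numbers, it is natural to ask how far the running time can be reduced.
Our argument concerns allocations without money and uses the finiteness of the sets $T_i$.
It does not address the question, raised by Dai et al.~\cite{DCWXZ24}, of deciding efficiently whether some allocation can be made weighted envy-free by subsidies.

\begin{thebibliography}{9}

\bibitem{AS22}
E.~Aigner-Horev and E.~Segal-Halevi.
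Envy-free matchings in bipartite graphs and their applications to fair division.
\emph{Information Sciences} 587:164--187, 2022. arXiv:1901.09527.

\bibitem{AILRSS23}
H.~Aziz, I.~Iliffe, B.~Li, A.~Ritossa, A.~Sun and M.~Suzuki.
Envy-free house allocation under uncertain preferences.
arXiv:2312.11286, 2023.

\bibitem{DCWXZ24}
S.~Dai, Y.~Chen, X.~Wu, Y.~Xu and Y.~Zhang.
Weighted envy-freeness in house allocation.
arXiv:2408.12523, 2024.

\bibitem{DGS86}
G.~Demange, D.~Gale and M.~Sotomayor.
Multi-item auctions.
\emph{Journal of Political Economy} 94(4):863--872, 1986.

\bibitem{GS62}
D.~Gale and L.~S.~Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly} 69(1):9--15, 1962.

\bibitem{GSV19}
J.~Gan, W.~Suksompong and A.~A.~Voudouris.
Envy-freeness in house allocation problems.
\emph{Mathematical Social Sciences} 101:104--106, 2019. arXiv:1905.00468.

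\bibitem{HKR24}
H.~Hosseini, M.~Kumar and S.~Roy.
The degree of fairness in efficient house allocation.
arXiv:2407.04664, 2024.

\bibitem{HZ79}
A.~Hylland and R.~Zeckhauser.
The efficient allocation of individuals to positions.
\emph{Journal of Political Economy} 87(2):293--314, 1979.

\bibitem{LX25}
Y.~Liu and M.~Xiao.
Weighted envy-freeness revisited: Indivisible resource and house allocations.
arXiv:2505.05353, 2025.

\end{thebibliography}

\end{document}
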